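# Deciding the Data Complexity of Guarded Ontologies That Are Invariant under Disjoint Unions

Claude

*Autonomous unpublished manuscript*

## Abstract

An ontology is tractable if every union of conjunctive queries can be evaluated under it in polynomial time in the size of the data. We show that tractability is decidable for uGF(=), the part of the guarded fragment (GF) that is invariant under disjoint unions, with no bound on arity or quantifier depth. Every such ontology is tractable or has a coNP-hard query, and an algorithm tells which. Materializability and Datalog$^{\neq}$-rewritability are also decidable for uGF(=). This answers decidability questions of Hernich, Lutz, Papacchini, and Wolter. The main step is a structure theorem: up to equivalence for queries, all materializations of a materializable uGF(=) ontology are assembled from finitely many regular trees. Invariance under disjoint unions matters. Unless PTime = NP, it is undecidable whether all conjunctive queries are in PTime under a given two-variable GF ontology.

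**Keywords:** Ontology-Based Data Access; Guarded Fragment; Dichotomies; Decidability

## 1. Introduction

In *ontology-mediated querying*, a query is answered over all models of a database and a logical theory, the ontology. For expressive languages such as GF this is coNP-hard in data complexity, but many individual ontologies are harmless. Lutz and Wolter [26] therefore proposed to classify ontologies one at a time. Query evaluation w.r.t. an ontology $\mathcal O$ counts as being in PTime if it is so for every query, and as coNP-hard if it is so for some query.

Hernich, Lutz, Papacchini, and Wolter [22] took this programme to GF. They singled out uGF(=), which captures the GF sentences invariant under disjoint unions, and proved dichotomies for fragments of depth one and two. They also showed that tractability is decidable for certain two-variable ontologies of depth one. They asked about the same problem for $\mathcal{ALC}$ at depth two, and for uGF(1), where arity is unrestricted and their characterization by homomorphically universal models fails.

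The aim of this paper is to *classify all uGF(=) ontologies, and to do so by an algorithm*. Queries are unions of conjunctive queries (UCQs) unless we explicitly speak of conjunctive queries (CQs).

**Theorem 1.** *For uGF(=) ontologies $\mathcal O$, the following hold.*

1. *Query evaluation w.r.t. $\mathcal O$ is in PTime or coNP-hard, and an algorithm determines from $\mathcal O$ a case that applies.*
2. *It is decidable whether $\mathcal O$ is materializable.*
3. *It is decidable whether query evaluation w.r.t. $\mathcal O$ is Datalog$^{\neq}$-rewritable.*

Point 1 holds equally for CQs, by [22, Theorem 4]. For full GF no such algorithm exists.

**Theorem 2.** *Unless PTime = NP, it is undecidable whether CQ-evaluation w.r.t. a two-variable GF ontology is in PTime, whether it is Datalog$^{\neq}$-rewritable, and whether it is coNP-hard.*

| Ontology language | Is CQ-evaluation in PTime? | Source |
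|---|---|---|
| two-variable GF | undecidable | Theorem 2 |
| uGF$_2^-(2,f)$ (functions, depth 2) | undecidable | [22] |
| uGF(=), including uGF(1) and $\mathcal{ALCHI}$ | decidable | Theorem 1 |
| uGC$_2^-(1,=)$ (counting, depth 1) | decidable | [22] |

*Figure 1: Summary of the results, assuming PTime ≠ NP.*

We briefly describe the techniques. The difficulty is the quantifier over all queries. The tree-shaped queries entailed by an instance need not form a regular language, as zigzag paths under $\forall x\exists y\,R(x,y)$ show. With ternary relations there is a second obstacle. An element can be the centre of an infinite wheel, and a query can be matched anywhere on the rim. Larger and larger parts of one model may then map into another without any homomorphism existing [22, Lemma 2].

We work with *forced* queries, whose matches can be pinned down by assigning roles to the elements of a target structure. Finite controllability shows that sufficiently many entailed queries are forced. An exchange argument with tree automata shows that the forced queries do form a regular language. This yields the structure theorem, which leaves an infinite sequence of finite constraint satisfaction problems (CSPs). A Ramsey argument tests all of them at once, and a pseudorandom construction transfers NP-hardness from a CSP back to the ontology.

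The proofs for Sections 2 and 3 are in the appendix.

**Related Work.** The closest results are those of [22, 26]. The journal version [23] obtains dichotomies for further fragments through a connection to CSPs. For a single ontology-mediated query, that connection is developed in [10].

Several ideas are borrowed. CSPs over types and their canonization by Ramsey's theorem come from infinite-domain constraint satisfaction [11, 12]. Hardness of such a CSP is transferred back in [4] for a class of edge-colouring problems, by a different method. Our transfer uses hypergraph colouring [18], the associated six-ary gadget [6], discrepancy bounds [1], and a step in the spirit of densification [17]. Lemma 5 adapts Bojańczyk's treatment of finite models for two-way automata [13], see also [2]. Lemma 6 uses a weak form of positively closed models [9]. Theorem 2 exploits the phenomenon that makes CQ-entailment between knowledge bases undecidable [14], and the hiding technique of [26].

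## 2. Preliminaries

An *instance* $D$ is a finite relational structure. Isolated elements are allowed; they can be put into a unary relation that the ontology does not mention. A *model of $\mathcal O$ and $D$* is a model of $\mathcal O$ that contains $D$. If one exists, $D$ is *consistent*. A sentence with constants from $D$ is *entailed* if it holds in all these models. Evaluating a UCQ means computing the tuples for which it is entailed. Datalog$^{\neq}$ is Datalog with inequalities in rule bodies.

### 2.1 Ontologies and Materializations

A GF formula is *open* if all its subformulas have free variables and all its guards are relational atoms. A *uGF(=) ontology* is a finite set of sentences $\forall\bar x(\alpha(\bar x)\to\varphi(\bar x))$, where $\alpha$ is a relational guard or $x=x$, and $\varphi$ is open and may use equality. Until Section 7, $\mathcal O$ is such an ontology, $\sigma$ is its signature, and $w\ge2$ bounds the arities.

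For tuples of length at most $w$, the atom $\mathsf{Gd}(\bar x)$ says that $\bar x$ is *guarded*: its entries are all equal or occur together in a $\sigma$-fact. Let $\sigma^+$ be $\sigma$ with these symbols added. Instances and models always carry the intended interpretation of $\mathsf{Gd}$. In other $\sigma^+$-structures it is an ordinary symbol. In proofs, a *query* is a positive existential $\sigma^+$-formula with equality. On a given tuple of constants it amounts to a UCQ.

When an instance $D$ is under discussion, homomorphisms fix its elements. An *embedding* is an injective homomorphism that reflects atoms. We write $A\rightsquigarrow B$ if every finite substructure of $A$ maps to $B$. Let $B^*$ be the ultrapower of $B$ by a fixed non-principal ultrafilter on $\mathbb N$. It is $\omega_1$-saturated, so for countable $A$ we have $A\rightsquigarrow B$ iff $A\to B^*$.

A *materialization* of $D$ is a model $M$ of $\mathcal O$ and $D$ that satisfies only entailed queries. Equivalently, $M\rightsquigarrow A$ for all models $A$ of $\mathcal O$ and $D$. The ontology is *materializable* if every consistent instance has a materialization. By compactness this is equivalent to the *disjunction property*: if a disjunction of two queries is entailed, then so is one of them. Facts outside $\sigma$ can simply be added to a materialization of the $\sigma$-reduct, so we ignore them where possible.

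Entailment of UCQs under GF is decidable, and a UCQ that is not entailed fails in a finite model [3]. The latter is *finite controllability*.

### 2.2 Types and Schemes

Let $\mathsf{cl}$ be a finite set of open formulas, closed under subformulas, that contains the formulas $\alpha,\varphi$ of $\mathcal O$, all atoms, and GF definitions of $\mathsf{Gd}$. We write $\forall$ as $\neg\exists\neg$. For $n\le w$, an *$n$-type* records which formulas of $\mathsf{cl}$ hold of $n$ distinct elements in some model of $\mathcal O$, under all substitutions of these elements for free variables. The elements need not be guarded.

A *scheme* $I$ consists of sets $I_1,\dots,I_w$ of *cells* and restriction maps $s\mapsto s|_J$ from $I_n$ to $I_{|J|}$, for non-empty $J\subseteq\{1,\dots,n\}$, that compose like taking subtuples. The cells $s|_J$ are the *faces* of $s$. Morphisms commute with restrictions. The types form a finite scheme $\mathbb T$.

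A *complex* is a finite scheme whose $n$-cells are $n$-element subsets of a linearly ordered set, read as increasing tuples, with subsets as faces. A complex *over* $I$ comes with a morphism to $I$, its labelling. A *typing* of $D$ is a morphism from the complex of guarded sets of $D$ to $\mathbb T$ whose types contain the facts of $D$.

**Lemma 1.** *Let $\Delta$ be a complex over $\mathbb T$. For each cell $G$, let $A_G$ be a model of $\mathcal O$ in which $G$ realizes its label, such that distinct $A_G,A_H$ meet in $G\cap H$. Then $\bigcup_GA_G$ is a model of $\mathcal O$, each $A_G$ is an induced substructure of it, and each cell realizes its label.*

If the cells of a scheme carry lists of permitted values in a finite scheme, a *solution* is a morphism that respects the lists. A complex over the scheme inherits the lists.

**Lemma 2.** *Let $I$ be a finite scheme.*

1. *For every complex $\Delta_0$ over $I$ and every $t$, there is a complex $\Delta$ over $I$ such that every $t$-colouring of its cells admits a copy of $\Delta_0$ in which colours depend only on labels. Copies preserve order and labels.*
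2. *If $I$ carries lists and every complex over $I$ has a solution, then so does $I$.*

### 2.3 Tree Codes

A *code* is a labelling of the infinite binary tree. Each label is a structure on a subset of $\{1,\dots,w\}$, the *bag*, together with the set of names that are *inherited* from the parent. A node and its parent agree on the inherited names. Identifying these names yields a structure, whose *boundary* is the root bag.

A *$D$-forest* consists of a structure on $\mathrm{dom}(D)$ containing $D$ and finitely many coded structures, attached along boundaries that are guarded sets of $D$.

Monadic second-order logic (MSO) on a code can quantify over sets of tuples that lie in bags. A tree is *regular* if it has finitely many subtrees up to isomorphism. We use Rabin's theorems [30]: MSO sentences translate into nondeterministic parity automata, their satisfiability is decidable, and satisfiable sentences have regular models. In particular, existential set quantifiers have regular witnesses on regular trees.

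## 3. Programs and Rankings

We introduce one formalism for both infinite queries and homomorphisms from models. A *program* is a finite set of rules
$$X(\bar x)\leftarrow\lambda(\bar x,\bar y)\wedge X_1(\bar z_1)\wedge\dots\wedge X_m(\bar z_m),$$
where $\lambda$ is a conjunction of $\sigma^+$-atoms, one of which contains all variables of the rule.

A *position* in a structure $C$ is a pair $(X,\bar c)$. A *move* from it is a rule for $X$ with an assignment that extends $\bar x\mapsto\bar c$ and satisfies $\lambda$. The instantiated $X_i(\bar z_i)$ are the *successors* of the move. The *alive* positions form the largest set in which every member has a move with all successors in the set.

A *ranking* is a partial map with finite range from positions to positive integers, such that every move from a ranked position has a successor of smaller rank. Two partial maps have the same *order type* if they have the same domain and induce the same comparisons.

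Let $X^j$ be the query obtained by unfolding the rules $j$ times, with $X^0$ true. Rank $j$ implies that $X^j$ fails. Conversely, the *canonical ranking up to $k$* gives a position the least $j\le k$ for which $X^j$ fails, if there is one. By saturation, a position of $C$ is alive in $C^*$ iff no ranking of $C$ ranks it.

**Lemma 3.** *One can compute a program $\Pi_{\mathcal O}$ and, for each type $\theta$, a conjunction $\beta_\theta(\bar x)$ of $\sigma^+$-atoms and $\Pi_{\mathcal O}$-atoms with the following properties. A $\Pi_{\mathcal O}$-atom counts as true if it is alive.*

1. *If $A\models\mathcal O$, $g:A\to C$, and $\bar a$ has type $\theta$, then $\beta_\theta(g\bar a)$ holds in $C$.*
2. *If $\beta_\theta(\bar c)$ holds in $C$, then there is a coded model of $\mathcal O$ whose boundary $\bar a$ has type $\theta$ and which maps to $C$ with $\bar a\mapsto\bar c$. Its elements are connected to $\bar a$, and its bags are guarded or contained in $\bar a$.*

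By Lemmas 1 and 3, some model of $\mathcal O$ and $D$ maps to $C$ iff $D$ has a typing $\tau$ such that all $\beta_{\tau(G)}(G)$ hold in $C$. The model obtained is a $D$-forest, and we call it a *forest model*. In particular, every model receives a homomorphism from a forest model.

A structure is *composed of parts* with finite boundaries if the parts are finitely many induced substructures that cover all elements and atoms and meet only inside their boundaries. A $D$-forest is an example, its central part being all boundary.

For sets $Y'\subseteq Y$ of boundary positions of a part, let $\mathsf{Alive}_{Y,Y'}$ be the following MSO property. There is a set of positions, with $Y$ as its boundary positions, in which every non-boundary member and every member of $Y'$ has a move with all successors in the set.

**Lemma 4.** *Let $C$ be composed of parts.*

1. *Let $r$ be a partial map from boundary positions to positive integers. Suppose each part has a ranking with fewer than $L$ values that has the order type of $r$ on its boundary. Then $L\cdot r$ extends to a ranking of $C$.*
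2. *Each part satisfies a property $\mathsf{Alive}_{Y,Y'}$ such that, if parts are replaced by structures with the same boundary and the same property, all alive boundary positions stay alive.*

The finite range of a ranking is a boundedness condition, but on regular codes MSO can express it.

**Lemma 5.** *Given a program and an order type $o$, one can compute an MSO sentence $\mathsf{Rank}_o$ that holds in every code whose structure has a ranking of order type $o$ on the boundary. Among regular codes it holds only in these.*

## 4. Regular Materializations

We show that finitely many regular trees describe all materializations.

A *tree query* is a finite or infinite rooted tree of variables. Each node $v$ has a non-empty tuple $P(v)$ of distinct variables, its *base*, and a *bag* $B(v)=P(v)v$ of length at most $w$. The base of the root lists the free variables. The base of a child of $v$ is a subtuple of $B(v)$ that contains $v$. Each node $v$ carries a set of atoms over $B(v)$ that all contain $v$, among them $\mathsf{Gd}(B(v))$.

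The *direction* of a child consists of its number among its siblings and the places of its base in the parent's bag. Tree queries of bounded branching are thus trees over a finite alphabet. A *prefix* is a non-empty set of nodes closed under ancestors.

A *query system* $\mathcal U$ is a program with one rule per predicate. It contains a rule $U_R(\bar x)\leftarrow R(\bar x)$ for each $R\in\sigma$. Every other rule describes one node of a tree query and calls one predicate per child, so its unfolding is a regular tree query. To *attach* $U$ at $\bar a$ is to add a fresh copy of its unfolding at $\bar a$. We call $U(\bar a)$ *entailed* if all $U^j(\bar a)$ are entailed.

**Definition 1.** Let $D^{\mathcal U}$ be $D$ with each $U\in\mathcal U$ attached at all guarded tuples at which it is entailed. The system $\mathcal U$ is *adequate* if for every consistent $D$ there is a model $A$ of $\mathcal O$ and $D$ with $A\rightsquigarrow D^{\mathcal U}$.

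Clearly $D^{\mathcal U}$ satisfies only entailed queries. If $\mathcal U$ is adequate, it satisfies exactly these, and $A$ is a materialization.

**Theorem 3.** *A uGF(=) ontology is materializable iff it has an adequate query system.*

For the remaining direction, assume that $\mathcal O$ is materializable. Let $b$ be the number of $\Pi_{\mathcal O}$-positions over a set of $w$ elements. From now on, tree queries have branching at most $b$. We first obtain tree queries that need not be regular but cannot be folded.

**Lemma 6.** *For each consistent $D$ there is a structure $E$ with the following properties. It consists of a structure $E_0\supseteq D$ of entailed atoms on guarded tuples of $D$, and finitely many tree queries attached at guarded tuples of distinct elements.*

1. *Some model of $\mathcal O$ and $D$ maps to $E$.*
2. *For each finite prefix $Q$ of one of the tree queries, there are a finite entailed structure $F\supseteq E_0\cup Q$ and a finite model $B$ of $\mathcal O$ and $D$ such that every homomorphism $F\to B$ restricts to an embedding of $E_0\cup Q$.*

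*Proof.* Let $M$ be a forest model that is a materialization. Take a maximal set of atoms and equalities over $\mathrm{dom}(M)$ that contains the atoms of $M$ and whose finite subsets are satisfiable in $M$ with $D$ fixed. It defines a structure $C$ onto which $M$ maps and whose finite parts are entailed.

Let $C_0\supseteq D$ be a finite induced substructure of $C$. By maximality, for each atom or equality $\alpha$ that is false in $C_0$, there is a finite $F_\alpha\subseteq C$ such that $F_\alpha\wedge\alpha$ is unsatisfiable in $M$. Let $F$ be the union of $C_0$ and all $F_\alpha$. Every homomorphism $F\to M$ embeds $C_0$. By finite controllability, some finite model $B$ also refutes all $F_\alpha\wedge\alpha$, and every homomorphism $F\to B$ embeds $C_0$. Thus Point 2 will hold for any $E$ that is an induced substructure of $C$.

Make $\mathrm{dom}(D)$ a clique in the Gaifman graph of $C$. As finite parts of $C$ embed into $M$, this graph is chordal, and each clique with an element outside $D$ has size at most $w$ and satisfies $\mathsf{Gd}$. A chordal graph without infinite cliques has a tree decomposition into cliques [21]. Root one at $\mathrm{dom}(D)$ and order the elements along each branch by first occurrence.

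For $v$ outside $D$, let $P(v)$ list the earlier elements of the first bag containing $v$. It is non-empty since $C$ is connected to $D$. If $P(v)$ lies in $D$, then it is guarded in $D$, because this is so in $M$, and we make $v$ a root. Otherwise the parent of $v$ is the last entry of $P(v)$. This presents $C$ as $E_0$ with tree queries attached, except that their number and branching may be unbounded.

For each alive $\Pi_{\mathcal O}$-position $(X,\bar c)$ of $C$, choose a move with alive successors. If the move leaves $D$, it lies in $B(u)$ for its deepest element $u$. The *route* of the position consists of the nodes on the path to $u$ that lie strictly below all entries of $\bar c$. Every node $v$ on the route satisfies $\bar c\subseteq P(v)$.

Let $E$ be induced by the least set that contains $\mathrm{dom}(D)$ and the routes of all alive positions over its elements. It is closed under ancestors. Its alive positions stay alive, which gives Point 1. Each child of $v$ in $E$ lies on the route of a position over $B(v)$, and a route contains at most one child of $v$. So $v$ has at most $b$ children. Likewise there are at most $b$ roots for each base in $D$. ∎

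**Definition 2.** Let $Q$ be a finite tree query attached at a guarded tuple $\bar z$ of distinct elements of $D$. A *$Q$-target* is a $D$-forest $N$ with a partial map $\rho$ that assigns *roles* in $\bar z\cup Q$. On $D$ it is the identity on $\bar z$ and undefined elsewhere. The roles in any bag of a code of $N$ must lie in a single bag of $Q$.

The query $Q$ is *forced at* $(D,\bar z)$ if it has a target such that

- **(F1)** some model of $\mathcal O$ and $D$ maps to $N$, and
- **(F2)** for every such model $A$ and every $g:A\to N^*$, there is a match $e:Q\to A$ at $\bar z$ with $\rho\circ g\circ e=\mathrm{id}$. Here $\rho$ is extended to $N^*$ as a finite family of unary relations.

**Lemma 7.** *Forced queries are entailed. Every finite prefix of a tree query from Lemma 6 is forced.*

*Proof.* By (F1), a countable materialization $M$ satisfies $M\rightsquigarrow N$, hence $M\to N^*$. By (F2) it satisfies $Q$.

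Now let $Q,F,B$ be as in Lemma 6. For a model $A$ of $\mathcal O$ and $D$ and a homomorphism $\chi:A\to B$, let $\mathcal E(A,\chi)$ be the set of embeddings $E_0\cup Q\to B$ that factor through $\chi$. It is finite, and it is non-empty because $F$ is entailed. Choose $(N,\chi)$ for which it is minimal under inclusion. Precomposing $\chi$ with a homomorphism from another model can only shrink the set, and so leaves it unchanged. In particular we may take $N$ to be a forest model.

Fix $e_0\in\mathcal E(N,\chi)$, and for nodes $q$ of $Q$ put $\rho(v)=q$ if $\chi(v)=e_0(q)$. The elements with roles in a bag of $N$ satisfy $\mathsf{Gd}$. Since $e_0$ is an embedding, so do their roles, which therefore lie in a bag of $Q$. Thus $N$ is a target, and it satisfies (F1).

By Łoś's theorem, $\mathcal E(N^*,\chi^*)=\mathcal E(N,\chi)$. For $g:A\to N^*$, minimality gives $e_0\in\mathcal E(A,\chi^*\circ g)$. This is (F2). ∎

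The next lemma is the main step.

**Lemma 8.** *The queries forced at $(D,\bar z)$ form a regular language of finite trees. Only finitely many languages arise as $(D,\bar z)$ varies.*

*Proof.* We first express (F2) in a vocabulary that does not depend on $Q$. The *mark* of a node consists of its atoms, its direction, and the set of directions of its children. The root has a special direction. There are finitely many marks.

Extend $\mathcal O$ to $\mathcal O^\sharp$ with symbols $\mathsf{Start}$ (one for each arity), $\mathsf{No}_\mu$ and $\mathsf{Ok}_\mu$ for all marks $\mu$. Add sentences stating that they hold only on tuples guarded by $\sigma$, and the following:

- $\mathsf{Ok}_\mu(\bar x)$ holds if the atoms of $\mu$ hold of $\bar x$, $\mathsf{No}_\mu(\bar x)$ fails, and for each child direction $d$ of $\mu$ there are $y$ and a mark $\mu'$ of direction $d$ with $\mathsf{Ok}_{\mu'}(\bar x_d,y)$. Here $\bar x_d$ is the subtuple selected by $d$.
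- If $\mathsf{Start}(\bar x)$, then $\mathsf{Ok}_\mu(\bar x,y)$ fails for all $y$ and all root marks $\mu$.

This is a uGF(=) ontology, because the atoms of $\mu$ include $\mathsf{Gd}(\bar x)$.

Expand a target $N$ to its *marked version* $N^\sharp$. On every tuple satisfying $\mathsf{Gd}$, make $\mathsf{Start}$ and $\mathsf{Ok}_\mu$ true. Make $\mathsf{No}_\mu$ true unless the roles of the tuple form the bag of a node with mark $\mu$. Then (F2) fails iff some model of $\mathcal O^\sharp$ and $D^\sharp=D\cup\{\mathsf{Start}(\bar z)\}$ maps to $(N^\sharp)^*$.

Indeed, in such a model a match that respects roles would derive $\mathsf{Ok}$ from the leaves up to the root, contradicting $\mathsf{Start}(\bar z)$. Conversely, given $g:A\to N^*$, pull back $\mathsf{No}_\mu$ on guarded tuples and interpret $\mathsf{Ok}_\mu$ minimally. A node of $Q$ is determined by its base and direction. So a derivation of $\mathsf{Ok}_\mu(\bar z,y)$ for a root mark $\mu$ yields a match that respects roles.

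Now let $N$ force $Q$. By Lemma 3, (F1) says that certain $\Pi_{\mathcal O}$-positions over $D$ are alive. Condition (F2) is witnessed by a ranking $r$ of $N^\sharp$ for $\Pi_{\mathcal O^\sharp}$ such that every typing of $D^\sharp$ needs a missing atom or a ranked position.

Give each code of $N^\sharp$ a *specification*. This MSO sentence fixes the root label and says that the tree is a code satisfying $\mathsf{Alive}_{Y,Y'}$ and $\mathsf{Rank}_o$. The sets $Y,Y'$ come from Lemma 4 for $\Pi_{\mathcal O}$, and $o$ is the order type of $r$ on the boundary. Over all $D$, $Q$ and $N$ there are finitely many specifications. Let $\mathfrak A$ be one parity automaton with an initial state for each.

*Claim.* Let $Q'$ be another finite tree query at $\bar z$. Suppose each code of $N$ can be replaced by a code with roles for $Q'$ that has the same root label and root roles, obeys the bag condition of Definition 2, and whose marked version meets the same specification. Then $Q'$ is forced.

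For fixed $Q'$ these conditions are MSO-definable over a finite alphabet, so the new codes can be chosen regular. Lemma 5 gives rankings of them, and Lemma 4 gives (F1) and (F2). This proves the claim.

It remains to exchange subtrees. Write $Q=c[Q_1]$ for a context $c$ and a subtree $Q_1$ with base $X$. Let $\kappa$ record the direction of the root of $Q_1$, and which subtuples of $X$ are bags of nodes of $c$, with their marks. There are finitely many possible $\kappa$.

Call an element of $N$ *inner* if its role is a node of $Q_1$. A bag with an inner element has all its roles in a bag of $Q_1$, so its marked version is determined by $Q_1$ and $\kappa$. Group the code nodes with inner elements into maximal subtrees that are connected through inherited inner elements. These subtrees are disjoint and avoid the roots. On an edge that enters or leaves one of them, all inherited roles lie in $X$. Fix accepting runs of $\mathfrak A$ on the codes.

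Abstractly, a *$(\kappa,Q_1)$-piece* is any connected subtree labelled by bags and roles, consistently along edges, with the roles of each bag in a bag of $Q_1$. It carries a run of $\mathfrak A$ on its marked version that accepts on all its infinite branches. Its entering edge and its leaving edges carry *ports*. A port consists of the state at the lower end, the inherited names, and their roles, which must be places of $X$ or undefined. The *profile* of a piece consists of its entry port and the set of all pairs

$$(\text{exit port},\ \text{highest priority on the path to that exit}).$$

There are finitely many profiles, independently of $Q_1$.

Suppose that $Q_2$ has a base of the same length and that, for every $\kappa$, its pieces have the same profiles as those of $Q_1$. We build codes with roles for $c[Q_2]$ from the top down. Old nodes without inner elements are copied. On reaching an old piece, insert a $(\kappa,Q_2)$-piece with the same profile. At each of its exits, continue from an exit of the old piece with the same port and the same highest priority.

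The ports make roles and runs consistent, and the marks of copied nodes are unchanged. An infinite branch either stays in one inserted piece or corresponds to an old branch with the same highest priority on each segment. So the new runs accept, and $c[Q_2]$ is forced by the claim.

Hence the Myhill–Nerode congruence of all the languages together has finite index. Each language is a union of its classes. ∎

*Proof of Theorem 3.* Let $K$ be a tree query of $E$ from Lemma 6, attached at $\bar z$, and let $\mathcal L$ be the language forced at $(D,\bar z)$. By Lemma 7, all finite prefixes of $K$ lie in $\mathcal L$. Together with the atoms of $E_0$ on $\bar z$, the query $K$ also satisfies a property $\mathsf{Alive}_{Y,Y'}$ for $\Pi_{\mathcal O}$ as in Lemma 4.

By Lemma 8 the conjunction of these two statements is an MSO property of $K$, and only finitely many such properties occur over all $D$. Choose a regular tree query for each, and let $\mathcal U$ describe all of them.

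Replace each $K$ in $E$ by the chosen query. That query is entailed, since its finite prefixes are forced. So the resulting structure maps to $D^{\mathcal U}$. By Lemma 4, some model of $\mathcal O$ and $D$ still maps to it. ∎

A fixed query inspects only a bounded part of the attached trees.

**Lemma 9.** *For every query system and query $q$ there is a $k$ such that, in any structure with unfoldings attached, cutting them at depth $k$ or more does not change the answers to $q$ over the original elements.*

*Proof.* A match sends a subquery of $q$ into each attached copy. There are finitely many subqueries, predicates, and patterns of equalities on the base. Each combination that has a match has one of finite depth. ∎

## 5. Dichotomy

We first dispose of ontologies that are not materializable. They are coNP-hard by [22, Theorem 3].

They are not Datalog$^{\neq}$-rewritable either. By [22, Theorem 2], the disjunction property fails on some $D$ for two disjunctions $\gamma_0,\gamma_1$ of connected non-Boolean CQs. Given a 3-CNF, take a disjoint copy of $D$ for each variable, and link the copies in each clause by a fact over a fresh symbol that records its signs. Read $\gamma_i$ as truth value $i$. A fixed UCQ then says that some clause is false, and it is entailed iff the formula is unsatisfiable. A rewriting would define unsatisfiability in Datalog$^{\neq}$, which is impossible [19, 20].

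Now let $\mathcal U$ be adequate. The queries $U^j$ are equivalent to open GF formulas. Let $\mathbb T_k$ be the scheme of types obtained by adding all $U^j$ with $j\le k$ to $\mathsf{cl}$. A *requirement* on an $n$-cell is a $\sigma$-atom (*positive*) or a formula $\neg U^j(\bar x)$ with $1\le j\le k$ (*negative*), in which all of $x_1,\dots,x_n$ occur. It permits the types that contain it.

We view $\mathbb T_k$ as a finite CSP template. Its relations are the sorts $(\mathbb T_k)_n$, the graphs of the restriction maps, and the requirements. Its polymorphisms are unconstrained on arguments of mixed sorts.

For a complex $\Delta$ with requirements, let $D(\Delta)$ contain the positive requirements as facts, and a fact $\mathsf{Neg}_{U,j}(\bar a)$ for each negative one. Put $q_k=\bigvee_{U,j}\exists\bar x\,(\mathsf{Neg}_{U,j}(\bar x)\wedge U^j(\bar x))$, which can be written as a Boolean UCQ. By Lemma 1,
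$$\Delta\text{ has a solution in }\mathbb T_k\iff q_k\text{ is not entailed on }D(\Delta).\tag{1}$$

We use two sets of identities:
$$\begin{aligned}
\mathsf{Sig}:\quad&s(a,r,e,a)=s(r,a,r,e);\\
\mathsf{Wnu}:\quad&u(y,x,x)=u(x,y,x)=u(x,x,y)=v(y,x,x,x)\\
&\quad=v(x,y,x,x)=v(x,x,y,x)=v(x,x,x,y).
\end{aligned}$$
A finite CSP is in PTime if its polymorphisms satisfy $\mathsf{Sig}$ [15, 24, 31]. It has bounded width, that is, its complement is definable in Datalog, iff they satisfy $\mathsf{Wnu}$ [8, 25].

NP-hardness of $\mathrm{CSP}(\mathbb T_k)$ does not immediately pass through (1). A CSP instance may contain many cells with the same faces, whereas a cell of a complex is determined by its vertices. The next lemma closes this gap.

**Lemma 10.** *If $\mathbb T_k$ does not satisfy $\mathsf{Sig}$, then solvability of complexes with requirements is NP-hard.*

*Proof.* We may replace $\mathbb T_k$ by its core $T$. The algebra of idempotent polymorphisms of $T$ has a subalgebra $S$ with a two-element quotient on which all operations are projections [16, 24]. The set $S$ lies in one sort $T_n$, since operations are unconstrained on mixed arguments. Choose $n$ minimal, and then $S$ minimal.

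Every proper restriction map is constant on $S$. Otherwise its fibres in $S$ are proper subalgebras, so each lies in one class of the quotient. Its image would then have the same quotient in a smaller sort.

Pick $s_0,s_1\in S$ from different classes. Let $J$ be the scheme $T^6$, each cell carrying the requirements common to its coordinates. Let $c_1,c_2,c_3\in J_n$ be the rows of the matrix whose columns are the six non-constant triples over $\{s_0,s_1\}$. They have the same proper faces. A solution of $J$ is an idempotent polymorphism followed by an automorphism. Hence it does not give $c_1,c_2,c_3$ the same value.

By Lemma 2(1), there is a complex $G$ over $J$ in which no solution is constant on all cells labelled $c_1,c_2,c_3$. Call these cells *terminals*. Let $G_0$ consist of the terminals, their faces, and all vertices of $G$, with the three terminal labels identified. Apply Lemma 2(1) to $G_0$ with $t=|T_n|$ colours to obtain a complex $R$. Call its cells with the terminal label *slots*, and its copies of $G_0$ *placements*. Every colouring of the slots by $T_n$ is constant on some placement. None of this depends on the input.

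*The reduction.* For every constant $C\ge2$, it is NP-hard to distinguish 2-colourable 3-uniform hypergraphs from those that are not $C$-colourable [18]. Let $C$ be the number of colourings of the slots, and let $H$ be a hypergraph of size $\nu$. Form a scheme $I$ from one copy of $J$ for each edge $(x,y,z)$, by identifying its $c_1,c_2,c_3$ with cells $c_x,c_y,c_z$ and identifying their proper faces across all copies. If $H$ is 2-colourable, projections give a solution of $I$.

Name the cells of $I$ by distinct vectors in $\mathbb F_2^\ell$, where $L=2^\ell=O(\nu)$. Let $\mathbb F$ be the field with $2^m$ elements, where $m=O(\log\nu)$ is fixed below. Let $\pi:\mathbb F\to\mathbb F_2^\ell$ be a linear surjection, and put $h(a_1,\dots,a_j)=\pi(a_1\cdots a_j)$.

Consider sets $\{(v_1,a_1),\dots,(v_j,a_j)\}$ with $j\le w$, vertices $v_1<\dots<v_j$ of $R$, and $a_i\in\mathbb F$. Such a set is a cell of $\Delta$ if $h(a_1,\dots,a_j)$ is a $j$-cell of $I$ and $h$ gives each non-empty subset the corresponding face. Then $\Delta$ is a complex over $I$, computable in polynomial time. It has a solution if $H$ is 2-colourable.

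*A discrepancy bound.* A *cylinder intersection* in $\mathbb F^j$ is a conjunction of conditions that each ignore some coordinate. For an average $p$ of their indicator functions and any vector $s$,
$$\bigl|\mathbb E[(1_{h=s}-1/L)\,p]\bigr|\le\delta:=(w/2^m)^{1/2^w}.\tag{2}$$
To see this, expand $1_{h=s}-1/L$ in non-trivial additive characters of $a_1\cdots a_j$. As in [1], $j-1$ applications of Cauchy–Schwarz bound the $2^{j-1}$-th power of each correlation by $\Pr[\prod_{i<j}(a_i+a_i')=0]\le w/2^m$.

*Soundness.* Fix a solution of $\Delta$, and choose $a_v\in\mathbb F$ uniformly and independently for each vertex $v$ of $R$. For a slot $\tau$ and a vertex $x$ of $H$, let $f_{\tau,x}(a_\tau)$ be the value of the solution on $\{(v,a_v):v\in\tau\}$ if this is a cell labelled $c_x$. Otherwise it is undefined.

A *test* is an edge of $H$ together with a placement. It assigns a vertex $x$ of the edge to each slot $\tau$ of the placement, according to the label in $G$. It is *violated* if all these $f_{\tau,x}(a_\tau)$ are defined and equal. There are $K=O(\nu)$ tests.

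Fix a test and a common value $s$. List the cells of $G$ that are not faces of terminals as $\tau_1,\dots,\tau_r$, by non-increasing size. A violation is impossible if $h$ gives every placed $\tau_i$ its label in the copy of $J$ for the edge, because $\Delta$ then contains a copy of $G$.

Remove these $r$ conditions in order. When removing the one for $\tau_i$, fix the coordinates outside $\tau_i$. The remaining event is a cylinder intersection, since no terminal and no later cell contains $\tau_i$. By (2), the probability of a violation with value $s$ is at most $rL^r\delta$.

Let $W$ be the event that $h$ gives all proper faces of slots their labels in $R$. The same removal argument gives $\Pr[W]\ge L^{-r'}-r'\delta$, where $r'$ is the number of these faces. Let $V$ be the sum over all tests of $\Pr[W\text{ and the test is violated}]$. Then $V\le KtrL^r\delta$.

We now make the functions $f_{\tau,x}$ total, one slot $\tau$ at a time. Consider the tests that assign $x$ to $\tau$. Let $p_{x,s}(a_\tau)$ be the sum, over these tests, of the probability given $a_\tau$ that $W$ holds and all other slots of the test have value $s$. Redefine $f_{\tau,x}(a_\tau)$ as an $s$ that minimizes $p_{x,s}(a_\tau)$.

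Each $p_{x,s}/K$ is an average of cylinder intersections, and so is the product of these over all $s$. Where $h(a_\tau)=c_x$ and the product is non-zero, the old $f_{\tau,x}$ is defined, by $W$. Therefore (2) gives
$$\Bigl(\mathbb E\min_sp_{x,s}\Bigr)^t\le\mathbb E\prod_sp_{x,s}\le L\Bigl(\mathbb E\Bigl[1_{h=c_x}\prod_sp_{x,s}\Bigr]+K^t\delta\Bigr)\le LK^t(V+\delta).$$
So one round raises $V$ by at most $\nu K(L(V+\delta))^{1/t}$. The number of rounds is constant, and at the end $V\le\nu^c\delta^{1/c}$ for a constant $c$. For a suitable $m=O(\log\nu)$ this is less than $\Pr[W]$.

Hence some choice of the $a_v$ violates no test. Colour $x$ by the map $\tau\mapsto f_{\tau,x}(a_\tau)$. If an edge were monochromatic, its common map would be constant on a placement, and that test would be violated. Thus $H$ is $C$-colourable. ∎

**Theorem 4.** *Let $\mathcal U$ be adequate for the uGF(=) ontology $\mathcal O$.*

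1. *If all $\mathbb T_k$ satisfy $\mathsf{Sig}$, query evaluation w.r.t. $\mathcal O$ is in PTime. Otherwise it is coNP-hard.*
2. *Query evaluation w.r.t. $\mathcal O$ is Datalog$^{\neq}$-rewritable iff all $\mathbb T_k$ satisfy $\mathsf{Wnu}$.*

*Proof.* Given a UCQ $q$, take $k$ from Lemma 9. For consistent $D$, attach the depth-$k$ unfolding of $U$ at every guarded tuple where $U^k$ is entailed. This structure satisfies only entailed queries and contains the truncation of $D^{\mathcal U}$. So it gives the certain answers to $q$. Thus $q$ reduces to consistency and to a UCQ over $D$ and the relations "$U^k(\bar a)$ is entailed".

Consider the CSP instance whose variables are the guarded tuples of distinct elements of $D$. Its constraints are the restrictions to subtuples and the facts of $D$. By Lemma 1, it is solvable iff $D$ is consistent. With the requirement $\neg U^k(\bar a)$ added on all orderings of the entries of $\bar a$, it is solvable iff $U^k(\bar a)$ is not entailed. These instances are defined from $D$ and $\bar a$ by UCQs with inequalities. This gives both upper bounds. Hardness follows from Lemma 10 and (1).

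Finally, suppose that $q_k$ has a Datalog$^{\neq}$ rewriting with at most $d$ variables per rule. We show that every unsolvable instance $J$ of $\mathrm{CSP}(\mathbb T_k)$ receives a homomorphism from an unsolvable instance of bounded treewidth. This implies bounded width [19].

We may assume that each variable of $J$ has exactly one sort. Let $I$ be the scheme of faces of variables, identified according to the restriction constraints. It is unsolvable, so by Lemma 2 some complex $\Delta$ over $I$ is unsolvable. Unfold a derivation of the goal on $D(\Delta)$. The result is an instance with a tree decomposition into bags of size at most $d$ on which the goal is still derived. It maps to $D(\Delta)$, injectively on bags. By (1) it defines an unsolvable complex $\Delta'$ over $I$.

For each cell of $\Delta'$, take a copy of a variable of $J$ of which its label is a face. Each face relation and each requirement of $\Delta'$ is accounted for by a path of constraints in $J$; add a fresh copy of that path. The resulting instance maps to $J$ and is unsolvable. It arises from the graph of cells and faces of $\Delta'$ by subdividing, contracting, and adding pendant paths. So its treewidth is bounded in terms of $d$. ∎

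## 6. Decision Problems

It remains to recognize adequate systems and to test all $\mathbb T_k$ at once. One procedure does both. Fix any query system $\mathcal U$.

A *ranked $n$-type* is a pair $(\theta,r)$, where $\theta$ is an $n$-type and $r$ is a partial map from $\mathcal U$-positions over $\{1,\dots,n\}$ to positive integers. We require a model of $\mathcal O$ with a tuple of type $\theta$ and a ranking that has the order type of $r$ on this tuple. Ranked types form an infinite scheme $\mathbb S$, and canonical rankings give morphisms $\mathbb T_k\to\mathbb S$.

Rankings pull back along homomorphisms, so by Lemma 3 the model can be taken to be coded. By Lemma 5 and Rabin's theorems, membership in $\mathbb S$ is decidable. Lemmas 1 and 4 give the following.

> (∗) For each finite subscheme $\mathbb S'$ of $\mathbb S$ there is a $k$ such that every complex over $\mathbb S'$ lies in a model of $\mathcal O$ that realizes its types and refutes $U^k$ at all ranked positions.

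Let $\Sigma$ be $\mathsf{Sig}$, $\mathsf{Wnu}$, or $\mathsf{Bin}$, the last having one binary symbol and no identities. For a scheme $I$, the $n$-cells of $\Sigma(I)$ are the terms $f(s_1,\dots,s_m)$ with $f$ a symbol of $\Sigma$ and $s_i\in I_n$, modulo the identities. Restrictions act on each argument. Both sides of each identity have the same variables. So a cell has a well-defined set of *coordinates* $s_i$, and the coordinates of a face are the faces of the coordinates.

A polymorphism of $\mathbb T_k$ is *conjunctive* if, on arguments of one sort, its value meets every negative requirement met by at least one argument. Give each cell of $\Sigma(\mathbb T_k)$ the positive requirements common to its coordinates and the negative requirements of each coordinate. Its solutions are then exactly the conjunctive polymorphisms satisfying $\Sigma$.

For a complex $\Delta$ over $\Sigma(\mathbb S)$, we define two structures on its vertices. The instance $D_\Delta$ has, on each cell, the $\sigma$-atoms common to all coordinates. The structure $C_\Delta$ has the common $\sigma^+$-atoms, and $U$ is attached at each position within a cell that is unranked in all coordinates.

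We say that $\mathcal U$ *passes* $\Sigma$ if for every such $\Delta$ there is a model $A$ of $\mathcal O$ and $D_\Delta$ with $A\rightsquigarrow C_\Delta$.

**Lemma 11.** *It is decidable whether $\mathcal U$ passes $\Sigma$.*

*Proof.* The structure $C_\Delta$ is composed of one part for each cell $G$. This part is induced by the boundary $G$ and the unfoldings attached at tuples whose set of entries is $G$. It depends only on the label $s$ of $G$ and has a computable regular code. Call it $P_s$.

Let $\mathbb E$ be the scheme of pairs $(s,r)$, where $s\in\Sigma(\mathbb S)_n$ and $r$ is a partial map from $\Pi_{\mathcal O}$-positions over $\{1,\dots,n\}$ to positive integers. We require that for each $J$, the part $P_{s|_J}$ has a ranking with the order type of $r|_J$ on its boundary. This is decidable by Lemma 5.

The list of $(s,r)$ permits $\theta\in\mathbb T$ if $\theta$ contains the common $\sigma$-atoms of $s$, the $\sigma^+$-atoms of $\beta_\theta$ hold in $P_s$, and $r$ ranks none of the positions in $\beta_\theta$. We claim that $\mathcal U$ passes $\Sigma$ iff $\mathbb E$ has a solution.

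Suppose that $\mathbb E$ has a solution, and let $\Delta$ be given. Take a canonical $\Pi_{\mathcal O}$-ranking of $C_\Delta$ that ranks all positions within cells that can be ranked at all. It makes $\Delta$ a complex over $\mathbb E$. The solution assigns types $\theta$ whose conjunctions $\beta_\theta$ hold in $C_\Delta^*$. Lemmas 1 and 3 give the required model.

Conversely, suppose that $\mathcal U$ passes $\Sigma$, and let $\Delta$ be a complex over $\mathbb E$. By Lemma 4, a ranking of $C_\Delta$ ranks all positions that are ranked in the labels. So the types in a countable model $A\rightsquigarrow C_\Delta$ respect the lists. By Lemma 2, every finite subscheme of $\mathbb E$ has a solution, and by compactness so does $\mathbb E$.

Increasing maps on the positive integers act on $\mathbb E$ and preserve lists. The cells fall into finitely many joint order types, which we can compute. Given a solution, Ramsey's theorem yields an infinite set of integers such that, on cells using only these integers, the solution depends only on the order type. So if $\mathbb E$ has a solution, it has one that is constant on order types. There are finitely many candidates to check. ∎

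**Lemma 12.**

1. *$\mathcal U$ is adequate iff it passes $\mathsf{Bin}$.*
2. *An adequate $\mathcal U$ passes $\Sigma$ iff every $\mathbb T_k$ has conjunctive polymorphisms satisfying $\Sigma$.*

*Proof.* (1) Let $\mathcal U$ be adequate and let $\Delta$ be over $\mathsf{Bin}(\mathbb S)=\mathbb S^2$. By (∗), applied to each coordinate, no position that is ranked in a coordinate is entailed on $D_\Delta$, and $D_\Delta$ is consistent. So $D_\Delta^{\mathcal U}\subseteq C_\Delta$, and adequacy gives the model.

Conversely, let $\mathcal U$ pass $\mathsf{Bin}$. Let $A_1,A_2$ be models of $\mathcal O$ and $D$ that refute queries $\gamma_1,\gamma_2$, respectively. Take $k$ from Lemma 9 for both. Label the guarded sets of $D$ by their pairs of $\mathbb T_k$-types in $A_1,A_2$ to obtain $\Delta$. The truncation of $C_\Delta$ at depth $k$ maps to both models, so $C_\Delta$ refutes both queries. So does a model $A\rightsquigarrow C_\Delta$.

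Hence $\mathcal O$ is materializable. Now take $A_1=A_2$ to be a materialization, and $k$ so large that $U^k(\bar a)$ fails whenever $U(\bar a)$ is not entailed. Then $C_\Delta=D^{\mathcal U}$, which proves adequacy.

(2) Suppose that the polymorphisms exist, and let $\Delta$ be over $\Sigma(\mathbb S')$ with $\mathbb S'$ finite. By (∗) and Lemma 2, there is a morphism $\mathbb S'\to\mathbb T_k$ that keeps atoms and puts $\neg U^k$ at all ranked positions. Compose $\Delta\to\Sigma(\mathbb S')\to\Sigma(\mathbb T_k)\to\mathbb T_k$. Lemma 1 gives a model of $\mathcal O$ and $D_\Delta$ that refutes every position ranked in some coordinate. Again $D_\Delta^{\mathcal U}\subseteq C_\Delta$.

Conversely, let $\mathcal U$ pass $\Sigma$ and fix $j$. Take $k\ge j$ from Lemma 9 for all $U^i$ with $i\le j$. Let $\Delta$ be over $\Sigma(\mathbb T_k)$, and let $C$ be $C_\Delta$ cut at depth $k$. For a cell $G$, let $C_G$ be induced by $G$ and the unfoldings attached inside $G$. For each coordinate $t$ of its label, $C_G$ maps to a model $A_t$ in which $G$ has type $t$, by a homomorphism $h_t$ that fixes $G$.

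We show by induction on $i\le j$ that if $C\models U^i(\bar c)$ and $\bar c$ lies in $C_G$, then $A_t\models U^i(h_t\bar c)$ for all $t$. The first move lies in some $C_H$, and the induction hypothesis gives the statement for $H$. We can take $H=G$ unless $\bar c\subseteq G\cap H$. In that case the face of $t$ on $G\cap H$ is a face of a coordinate of the label of $H$, so it contains $U^i(\bar c)$.

It follows that a model $A\rightsquigarrow C_\Delta$ of $\mathcal O$ and $D_\Delta$ meets all requirements of depth at most $j$. Lemma 2 gives a morphism $\Sigma(\mathbb T_k)\to\mathbb T_j$ that meets them. Lemmas 1 and 2 also give a morphism $\mathbb T_j\to\mathbb T_k$ that extends each type. Their composition solves $\Sigma(\mathbb T_j)$. ∎

**Lemma 13.** *Let $\mathcal U$ be adequate. If $\mathbb T_k$ satisfies $\mathsf{Sig}$ or $\mathsf{Wnu}$, then it does so with conjunctive polymorphisms.*

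*Proof.* Lemma 12 gives a binary conjunctive polymorphism $m$. We may work in the core and take $m$ to be idempotent, since precomposing with the retraction transfers the result back. Iterating $m$ gives conjunctive operations $m_p$ of every arity $p$. Applying any polymorphism to conjunctive operations gives a conjunctive operation.

For $\mathsf{Sig}$, take a cyclic polymorphism $c$ of prime arity $p\ge5$ [7]. Apply $c$ to the values of $m_p$ on the $p$ cyclic shifts of the arguments. The result $c'$ is cyclic and conjunctive. The digraph with edges $(a,r),(r,a),(e,r),(a,e)$, numbered 1 to 4, has a closed walk of length $p$ that uses all edges. If their numbers along the walk are $i_1,\dots,i_p$, then $s(x_1,\dots,x_4)=c'(x_{i_1},\dots,x_{i_p})$ is conjunctive and satisfies $\mathsf{Sig}$.

For $\mathsf{Wnu}$ we adapt an argument of [25]. Let $F$ be the algebra of binary idempotent polymorphisms. For $n=3,4$, let $R_n\subseteq F^n$ consist of the tuples $(f(y,x,\dots,x),\dots,f(x,\dots,x,y))$, for $n$-ary idempotent conjunctive $f$. These are non-empty symmetric subalgebras. They have the same binary projections, as the operations $f(x,y,z,z)$ and $f(x,y,m(z,z'))$ show.

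Take $3|F|+1$ variables, and impose $R_3$ on all triples and $R_4$ on all quadruples of distinct variables. This instance is $(2,3)$-minimal. Over a finite idempotent algebra satisfying $\mathsf{Wnu}$, such an instance has a solution [5]. Four variables receive the same value, which gives the required operations. ∎

*Proof of Theorem 1.* Run two searches in parallel. The first looks for a violation of the disjunction property, using decidability of entailment. The second looks for a query system that passes $\mathsf{Bin}$, using Lemma 11. By Theorem 3 and Lemma 12, exactly one search succeeds. This decides materializability.

If the first succeeds, query evaluation is coNP-hard and not Datalog$^{\neq}$-rewritable. If the second finds $\mathcal U$, test whether $\mathcal U$ passes $\mathsf{Sig}$ and $\mathsf{Wnu}$. By Lemmas 12 and 13, this decides the conditions of Theorem 4. ∎

## 7. Undecidability

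In full GF, an ontology can offer a global choice between several trees. A hard CQ then has to match in all of them.

*Proof of Theorem 2.* Let $F$ be the free group on $a,b$. There is a finitely generated subgroup $H$ of $F\times F$ with undecidable membership problem [27]. Given $g\in F\times F$, we construct an ontology $\mathcal O$ that has a coNP-hard CQ if $g\in H$, and under which all CQs are UCQ-rewritable otherwise.

Let $\Gamma$ be a finite directed multigraph whose edges $e$ have labels $(\lambda_1(e),\lambda_2(e))\in\{a^{\pm1},b^{\pm1},1\}^2$. It consists of one cycle at a vertex $s$ for each generator of $H$, and a path from $s$ to a new vertex $t$ labelled $g^{-1}$. Edges traversed backwards contribute inverse labels. Then $g\in H$ iff some walk from $s$ to $t$ has label $(1,1)$.

Use the edges of $\Gamma$ as binary symbols, and define three structures.

- For $i=1,2$, let $X_i$ be the component of $1$ in the structure on $F$ with facts $e(x,x\lambda_i(e))$. Both $\mathsf{Begin}$ and $\mathsf{End}$ hold at $1$.
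- Let $X_3$ be the universal cover of $\Gamma$ rooted at $s$. Here $\mathsf{Begin}$ holds at the root and $\mathsf{End}$ at all copies of $t$.

Fix a connected CQ $q_0(x)$, over fresh unary and binary symbols including $A$ and $B$, that is coNP-hard w.r.t. $\forall x(A(x)\vee B(x))$ [29]. At the root of each $X_i$, add all facts over these symbols that involve only the root. Each $X_i$ is a regular tree, possibly with loops and parallel edges.

For each of the finitely many subtree types $c$ of the $X_i$, take a unary symbol $S_c$. With a fresh binary symbol $P$, put
$$H_c(x)=\forall y(P(x,y)\to S_c(y)),\qquad\chi=\forall x\exists y\bigl(P(x,y)\wedge\textstyle\bigwedge_cS_c(y)\bigr).$$
For $i=1,2,3$, let $\varphi_i$ say that some element satisfies $H_c$ for the root type $c$ of $X_i$. Let it also say, for each type $c$ of $X_i$, that every element satisfying $H_c$ has the facts prescribed by $c$ and has, for each prescribed child of type $c'$, a suitably linked neighbour satisfying $H_{c'}$.

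Let $\varphi_0$ say that $\forall x(A(x)\vee B(x))$, that some element carries all loops and unary facts of the signature except $\mathsf{Begin}$, and that some element carries all except $\mathsf{End}$. The ontology is $\mathcal O=\{\chi,\ \varphi_0\vee\varphi_1\vee\varphi_2\vee\varphi_3\}$. It lies in two-variable GF.

Let $C^\circ$ be $C$ with an infinite $P$-path attached at each element, the new elements satisfying all $S_c$. For $i\ge1$, the disjoint union $D^\circ\uplus X_i^\circ$ maps into every model of $\chi\wedge\varphi_i$ and $D$.

Some such model also maps into this union. Start from $D\uplus X_i$ and recursively give each element two new $P$-successors. The first satisfies all $S_c$. The second satisfies only $S_c$ if the element is a node of $X_i$ of type $c$, and none of them otherwise.

A CQ is therefore entailed under all of $\chi\wedge\varphi_1,\chi\wedge\varphi_2,\chi\wedge\varphi_3$ iff

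> (†) each of its components matches in $D^\circ$, or is Boolean and matches in all three $X_i^\circ$.

Condition (†) is expressible by a UCQ over $D$.

Suppose that $g\notin H$. No connected CQ containing both $\mathsf{Begin}$ and $\mathsf{End}$ matches in all $X_i^\circ$. For take a path between these two atoms. Its excursions along $P$ occur at the same steps in all three matches. Delete them, and delete the steps over symbols of $q_0$, which are loops. By $X_3$ the remainder is a walk from $s$ to $t$, and by $X_1$ and $X_2$ its label is $(1,1)$, a contradiction.

So every Boolean component that matches in all $X_i^\circ$ also matches one of the two elements required by $\varphi_0$. Hence (†) is equivalent to entailment under $\mathcal O$.

Suppose that $g\in H$. Write a suitable walk as a path query from $\mathsf{Begin}(x)$ to an $\mathsf{End}$-atom. Add $q_0(x)$ and quantify all variables to obtain $q$. It matches in all $X_i$.

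Given an instance $D$ over the symbols of $q_0$ and an element $d$, attach the path at $d$. If $q_0(d)$ is entailed under $\forall x(A(x)\vee B(x))$, then $q$ is entailed under $\mathcal O$. Otherwise, add facts over $A,B$ to $D$ to obtain a countermodel. Add the path and the $P$-paths, with new elements in $A$, and add the two elements of $\varphi_0$ as separate components. This is a model of $\mathcal O$. A match of $q$ would send $x$ to $d$ and $q_0$ into the countermodel, so there is none. Thus $q$ is coNP-hard. ∎

## 8. Conclusion

For guarded ontologies that are invariant under disjoint unions, the classification into tractable and coNP-hard ontologies is exhaustive and can be carried out by an algorithm. The reason is that materializations are regular up to equivalence for queries, even where homomorphically universal models do not exist. Without invariance, tractability of CQ-evaluation is undecidable unless PTime = NP.

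Several questions remain. Our procedure searches for a certificate, and we prove no bound on its running time. The problem is NExpTime-hard already for $\mathcal{ALC}$ at depth two, unless PTime = NP [22]. Theorem 2 concerns CQs and does not settle the corresponding question for UCQs under full GF. It would also be interesting to know whether Theorem 3 extends to ontologies with guarded negation.

## Appendix

### A. Proofs for Section 2

*Proof of Lemma 1.* We show by induction that a formula of $\mathsf{cl}$ has the same truth value at a tuple $\bar c$ of $A_G$ in $A_G$ and in the union. An atom on $\bar c$ that comes from another $A_H$ lies in $G\cap H$, where the types agree. The Boolean cases are immediate.

Consider $\exists\bar y(\alpha\wedge\psi)$. A witness in $A_G$ is one in the union, by induction. A witness in the union has its guard in some $A_H$, and by induction the formula holds in $A_H$. If $H\ne G$, its free variables take values in $G\cap H$. There is at least one, so agreement of the types transfers the formula to $A_G$.

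Every guarded tuple of the union lies in some $A_G$, so the sentences of $\mathcal O$ hold. ∎

*Proof of Lemma 2.* Call a set system *irreducible* if any two of its vertices lie in a common edge. By [28], the finite ordered set systems of a finite signature that omit a given family of irreducible ones form a Ramsey class. That is, for members $A,B$ and every $t$, there is a member $C$ such that every $t$-colouring of the copies of $A$ in $C$ is constant inside some copy of $B$.

Complexes over $I$ form such a class, with one edge relation per cell of $I$. A missing, repeated, or inconsistent label is visible on a single vertex or edge. For $s\in I_n$, let $A_s$ be the complex of all non-empty subsets of an $n$-set labelled $s$. Cells labelled $s$ correspond to copies of $A_s$. Applying the Ramsey property once for each $s$ proves Point 1.

For Point 2, let $\Delta_0$ be the disjoint union of all $A_s$, and colour $\Delta$ by a solution. On the resulting copy of $\Delta_0$, the solution is a function of the labels. This function is a solution of $I$. ∎

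### B. Proofs for Section 3

*Proof of Lemma 3.* The predicates of $\Pi_{\mathcal O}$ are the pairs $(\eta,\varphi)$, where $\eta$ is an $m$-type and $\varphi=\exists\bar y(\alpha\wedge\psi)$ is a formula in $\eta$ whose free variables are exactly $x_1,\dots,x_m$. The conjunction $\beta_\theta$ consists of the $\sigma^+$-atoms in $\theta$ and all atoms $(\eta,\varphi)(\bar z)$ such that $\eta$ is the face of $\theta$ on the subtuple $\bar z$. There is a rule
$$(\eta,\varphi)(x_1,\dots,x_m)\leftarrow\beta_{\theta'}(x_1,\dots,x_n)$$
whenever $\theta'$ extends $\eta$ and contains $\alpha$ and $\psi$ under a substitution for $\bar y$ that makes all of $x_1,\dots,x_n$ occur in $\alpha$.

For Point 1, the images under $g$ of the pairs $(\eta,\varphi)$ realized in $A$ are alive, since witnesses in $A$ supply the moves.

For Point 2, unfold $\beta_\theta(\bar c)$ along moves with alive successors, using fresh elements for new variables. This gives a tree of bags labelled by types, adjacent types agreeing on shared elements. The moves define a map to $C$. Repeating bags and adding empty ones makes the tree binary.

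Each bag realizes its type, by the induction used for Lemma 1. An existential formula in a type has a witness in a child bag. Conversely, the guard of any witness lies in some bag, whose type then contains the formula, and the types on the connecting path agree on it. All types are realizable in models of $\mathcal O$, so the structure is a model of $\mathcal O$. Its guarded tuples lie in bags, so the map also preserves $\mathsf{Gd}$. ∎

*Proof of Lemma 4.* (1) There are $L-1$ positive integers below $L$, and as many between consecutive multiples of $L$. So each ranking can be rescaled by an increasing map to agree with $L\cdot r$ on the boundary. Every move lies in one part, so the union of the rescaled rankings is a ranking.

(2) For each part, let $Y$ be its boundary positions that are alive in $C$. Let $Y'$ be those of them that have a move inside the part with alive successors. The alive positions of $C$ witness $\mathsf{Alive}_{Y,Y'}$. After the replacement, take the union of the witnessing sets. Every alive boundary position belongs to $Y'$ for some part, so every member of the union has a move with all successors in the union. ∎

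*Proof of Lemma 5.* A *witness* consists of a set $W$ of positions within bags and, at each node and for each move in its bag from a position in $W$, a choice of a successor in $W$. On the boundary, $W$ must be the domain of $o$.

A witness defines a weighted graph whose vertices are the pairs of a node and a position of $W$ in its bag.

- Copies of a position at adjacent nodes are joined in both directions with weight 0.
- Each choice gives an edge of weight 1.
- At the root, positions that are equal in $o$ are joined in both directions with weight 0, and there is an edge of weight 1 from each position to each smaller one.

A ranking with order type $o$ gives a witness in which the weights of walks are bounded. Conversely, if the weights are bounded, then one plus the greatest weight of a walk from a position defines such a ranking.

Let $\mathsf{Rank}_o$ say that some witness has no walk of infinite weight that is infinite forwards or infinite backwards. This is expressible in MSO. A forward walk of infinite weight exists iff there is a non-empty set of vertices from each of which a walk of positive weight leads into the set. The backward case is symmetric. Bounded weights imply $\mathsf{Rank}_o$.

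Now let a regular code satisfy $\mathsf{Rank}_o$, and take a regular witness. Consider the walks inside a subtree that start at its root, end at its root, or do both. Cutting a walk at its visits to the root shows that these walks are generated by a finite context-free grammar. Its nonterminals record the isomorphism type of the subtree and the start position $p$, the end position $p'$, or both. Every finite walk splits into two such walks at its topmost node.

If the weights are unbounded, some derivation repeats a nonterminal along a branch and produces positive weight between the two occurrences. These occurrences belong to a node $t$ and a node $t'$ at or below $t$, with isomorphic subtrees. Between them the grammar produces a walk from $(t,p)$ to $(t',p)$, a walk from $(t',p')$ to $(t,p')$, or both, and one of these has positive weight.

Iterating the isomorphism extends the first walk forwards forever and the second backwards forever. This gives a walk of infinite weight, contradicting $\mathsf{Rank}_o$. ∎
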